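\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\stirling}{\genfrac\{\}{0pt}{}}

\begin{document}

\title{On the optimal form of Klarner's inequality\\ for Stirling numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klarner's inequality says that $j!\stirling{k}{j}$ is logarithmically concave in $j$. Lepp\"al\"a used it to find the asymptote of the raw moments of the binomial distribution. We prove that $(j!)^a\stirling{k}{j}$ is logarithmically concave for every $k$ if and only if $a \le 4.3509\ldots$. The proof also narrows the position of the largest term in the Stirling expansion of every binomial moment down to two consecutive integers. Separately, for each $0<p<1$ we find the best constants with which Lepp\"al\"a's asymptote bounds the $k$th moment of $\text{B}(n,p)$ for all positive integers $n$ and $k$.
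\end{abstract}

\section{Introduction}
Take an urn of $n$ balls, each independently red with probability $0<p<1$, so that the number $R$ of red ones has the distribution $\text{B}(n,p)$. The chance of seeing only red in $k$ draws with replacement is $\mathbb{E}(R^k)/n^k$ \cite{ahle}. Sorting the outcomes by the number $j$ of different balls seen gives the classical expansion \cite{knoblauch}
\begin{equation} \label{expansion}
\mathbb{E}(R^k) = \sum_{j=1}^{\min\{k,n\}} \stirling{k}{j}(n)_j\,p^{\,j}
\end{equation}
in Stirling numbers of the second kind and falling factorials. Lepp\"al\"a \cite{leppala} deduces from it that $\mathbb{E}(R^k) = k^k(\Psi+o(1))^k$ when $k \to \infty$ and $n/k \to \beta>0$, the largest terms being those with $j/k$ near $\tau$. Here\footnote{Our $\Psi$ is the exponential of the maximum computed in the proof in \cite{leppala}, simplified with \eqref{saddle} below. The formula displayed in the theorem there lacks a factor $p^{\tau}/e$. None of our proofs relies on that theorem.}
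\begin{equation} \label{parameters}
\begin{gathered}
\chi = \frac{1}{\beta} + W_0\Big(\frac{e^{-1/\beta}(1-p)}{\beta p}\Big)\,, \qquad
\tau = \frac{1-e^{-\chi}}{\chi}\,, \\
\Psi = \Psi(\beta,p) = \frac{(1-p+pe^{\chi})^{\beta}}{e\chi}\,,
\end{gathered}
\end{equation}
with $W_0$ the principal branch of the Lambert function. The middle terms of \eqref{expansion} are estimated there by Temme's approximation \cite{temme}. The rest are controlled by an inequality of Klarner, reported by Dobson \cite{dobson}:
\begin{equation} \label{klarner}
Q_{k,j} := \frac{\stirling{k}{j}^2}{\stirling{k}{j-1}\stirling{k}{j+1}} \ge 1+\frac{1}{j}\,, \qquad 2 \le j \le k-1\,.
\end{equation}

It has long been known that \eqref{klarner} has room to spare. From Newton's inequalities for polynomials with real roots, Lieb \cite{lieb} gets $Q_{k,j} \ge \frac{j}{j-1}\cdot\frac{k-j+1}{k-j}$, which is strongest when $j$ is close to $k$. Sibuya \cite{sibuya} proves further monotonicity properties of weighted ratios of Stirling numbers. Canfield and Pomerance \cite{canfield} record the bound $Q_{k,j} \ge 1+3/j$, and their $3$ is the largest constant we know of in an inequality of this form. Our main result finds the largest possible one. Let
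\[
\kappa(x) = \frac{x}{1-e^{-x}-xe^{-x}}\,, \qquad \gamma = 1+\min_{x>0}\kappa(x) = 4.3509\ldots\,.
\]
The minimum is attained at the positive root $x_* = 1.7932\ldots$ of $e^x = 1+x+x^2$. The same minimum gives the average degree at which a $3$-core appears in a random graph \cite{pittel}.

\begin{theorem} \label{main}
For all $2 \le j \le k-1$,
\begin{equation} \label{sharp}
\stirling{k}{j}^{\!2} \ge \Big(1+\frac{1}{j}\Big)^{\!\gamma}\stirling{k}{j-1}\stirling{k}{j+1}\,.
\end{equation}
If $C>\gamma$, then for every large enough $k$ there is a $j$ with $Q_{k,j}<1+C/j$. In particular, the sequence $(j!)^a\stirling{k}{j}$, $1 \le j \le k$, is logarithmically concave for every $k$ if and only if $a \le \gamma$.
\end{theorem}

For example, $Q_{10,5} = 2.32\ldots$. The bounds of Klarner, of Lieb, and of Canfield and Pomerance are $1.2$, $1.5$ and $1.6$, while \eqref{sharp} gives $2.21\ldots$.

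The exponent $\gamma$ is dictated by the entries with $j/k \approx 0.465$. We derive it from an inequality that adapts to every part of the row. For $2 \le j \le k+1$ and $u>0$ put
\[
u_{k,j} = j\,\frac{\stirling{k}{j}}{\stirling{k}{j-1}}\,, \qquad
\varphi(u) = \frac{(1+u)\log(1+u)}{u}\,, \qquad \varphi(0) = 1\,.
\]
The function $\varphi$ is increasing, so \eqref{klarner} says that $\varphi(u_{k,j})$ decreases with $j$. It turns out to do so even after multiplication by $j$.

\begin{theorem} \label{profile}
For all $2 \le j \le k$,
\begin{equation} \label{monotone}
j\,\varphi(u_{k,j}) \ge (j+1)\,\varphi(u_{k,j+1})
\end{equation}
and
\begin{equation} \label{sandwich}
\frac{k+1}{j} \le \varphi(u_{k,j}) \le \frac{k}{j-1}\,.
\end{equation}
\end{theorem}

Very little is lost in \eqref{monotone}. By \eqref{sandwich}, the quotients of its two sides at the indices $j, j+1, \ldots, k$ have a product smaller than $1+1/(j-1)$.

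Returning to \eqref{expansion}, the bounds \eqref{sandwich} show that the limiting proportion $\tau$ locates the largest term for all $n$ and $k$, with no error other than rounding.

\begin{theorem} \label{mode}
Let $n$ and $k$ be positive integers, $0<p<1$ and $\beta = n/k$. Every index $j$ of a largest term in \eqref{expansion} satisfies $\lvert j-\tau k\rvert<1$. Likewise, for $\lambda>0$, every $j$ that maximizes $\stirling{k}{j}\lambda^j$ satisfies
\[
\big\lvert\, j-\lambda\big(e^{W_0(k/\lambda)}-1\big)\big\rvert<1\,.
\]
\end{theorem}

For $\lambda=1$, that is, for the largest Stirling number of a row, Canfield and Pomerance \cite{canfield} prove this for all sufficiently large $k$. Non-asymptotic bounds in that case are due to Wegner \cite{wegner} and to Yu \cite{yu}, who leaves four candidates.

Finally, \cite{leppala} leaves open how fast the moments approach their asymptote. A separate short argument answers this with the best possible constants.

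\begin{theorem} \label{moments}
Let $n$ and $k$ be positive integers, $0<p<1$ and $\beta = n/k$. Then
\begin{equation} \label{constants}
\frac{p}{\Psi(1,p)} \le \frac{\mathbb{E}(R^k)}{k^k\,\Psi(\beta,p)^k} \le 1\,.
\end{equation}
For each $p$, both bounds are the best that do not depend on $n$ and $k$. If $k \to \infty$ with $\beta$ and $p$ fixed, the quotient tends to $(1+\chi-1/\beta)^{-1/2}<1$.
\end{theorem}

Thus, with $n/k$ and $p$ fixed, the error $o(1)$ in the asymptote has exact order $1/k$. The contribution of Theorem \ref{moments} is the lower bound. The upper bound is the usual estimate by the moment generating function, as used by Ahle \cite{ahle}, and the limit is a standard saddle point correction.

\section{Proof of the inequality}

As in the proof of \eqref{klarner} given in \cite{leppala}, we pass from one row to the next with the recurrence of the Stirling numbers. The difference lies in the induction hypothesis \eqref{monotone}, which is modelled on the saddle point in Temme's approximation. No asymptotic estimate is used in the induction.

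For $s>1$ let $X(s)$ be the positive solution $x$ of $x/(1-e^{-x}) = s$, and let $X(1)=0$. The saddle point just mentioned is $X(k/j)$. The function
\[
U(s) = e^{X(s)}-1
\]
is the inverse of $\varphi$. Differentiating the defining equation gives $d\log s/dx = 1/\big(\kappa(x)(1-e^{-x})\big)>0$. Hence $X$, $U$ and $\varphi$ are continuous and strictly increasing, and for $s>1$
\begin{equation} \label{derivatives}
\frac{d\log U}{d\log s} = \kappa(X(s))\,, \qquad \frac{d\log X}{d\log s} = \frac{\kappa(X(s))}{s}\,.
\end{equation}
Each of the two inductions below rests on one analytic lemma.

\begin{lemma} \label{convexity}
Let $0<a \le b$ and $\theta = (1-e^{-a})/a$, and define $c$ by $e^c-1 = (e^a-1)\,b/a$. Then
\begin{equation} \label{key}
\kappa(c) \le (1-\theta)\kappa(a)+\theta\kappa(b)\,.
\end{equation}
\end{lemma}
\begin{proof}
We first show that both $\kappa(x)$ and $x\kappa(x)$ are convex on $x>0$. With $F = 1-e^{-x}-xe^{-x}>0$,
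\begin{align*}
\kappa''(x) & = \frac{xe^{-2x}}{F^3}\Big((x-3)(e^x-1-x)+2x^2\Big) \\
& = \frac{xe^{-2x}}{F^3}\Big(\frac{x^2}{2}+\sum_{i \ge 4}(i-3)\frac{x^i}{i!}\Big)>0\,.
\end{align*}
For the second function, write
\[
I_i = \int_0^1 t^ie^{-xt}\,dt = \frac{i!\,e^{-x}}{x^{i+1}}\,T_i\,, \qquad T_i = \sum_{l>i}\frac{x^l}{l!}\,.
\]
Then $x\kappa(x) = 1/I_1$, whose second derivative is $(2I_2^2-I_1I_3)/I_1^3$. The ratio
\[
\frac{T_{i+1}}{T_i} = 1-\Big(1+\frac{x}{i+2}+\frac{x^2}{(i+2)(i+3)}+\cdots\Big)^{\!-1}
\]
decreases with $i$. So $T_1T_3 \le T_2^2$, that is, $I_1I_3 \le \frac32 I_2^2$, and $x\kappa(x)$ is convex. As $(x^2\kappa')' = x(x\kappa)''$, we now know that both $\kappa'(x)$ and $x^2\kappa'(x)$ are increasing.

Fix $a$ and let $b$ vary. We have $c = a+\log(1+\theta(b-a))$ with $0<\theta<1$, so $a \le c \le b$ and $dc/db = \theta e^{a-c}$. Since \eqref{key} is an equality at $b=a$, it is enough to prove
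\begin{equation} \label{slopes}
\kappa'(b) \ge e^{a-c}\kappa'(c)\,.
\end{equation}
If $\kappa'(c) \ge 0$, this follows from $\kappa'(b) \ge \kappa'(c)$. Suppose that $\kappa'(c)<0$. Because $\sinh(x/2)/x$ is increasing,
\[
\frac{c}{b} = \frac{(e^a-1)/a}{(e^c-1)/c} = e^{(a-c)/2}\,\frac{\sinh(a/2)/a}{\sinh(c/2)/c} \le e^{(a-c)/2}\,.
\]
Therefore $\kappa'(b) \ge (c/b)^2\kappa'(c) \ge e^{a-c}\kappa'(c)$, which is \eqref{slopes}.
\end{proof}

\begin{lemma} \label{step}
Let $V = U/(1+U)$ and $V(\infty)=1$. For $s \ge 1$ and $0 \le h \le 1$,
\[
(1+h)\,\big(1+U(s)\big)\,V\Big(\frac{s}{1-h}\Big) \le U(s+h)\,.
\]
\end{lemma}
\begin{proof}
By continuity we may assume $s>1$ and $h<1$. With $x = X(s)$, put $D(s) = x/(e^x-1-x)$, so that $\kappa(x)/s = 1+D(s)$. Since $V(s) = X(s)/s$, the formulas \eqref{derivatives} give
\[
\frac{d\log U}{ds} = 1+D(s)\,, \qquad \frac{d\log V}{d\log s} = D(s)\,.
\]
We claim that $P(s) = (s-1)D(s)$ is decreasing. In terms of $x$,
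\[
P = \frac{x(xe^x-e^x+1)}{(e^x-1)(e^x-1-x)} = \frac{\sum_{i \ge 3}A_i\,x^i/i!}{\sum_{i \ge 3}B_i\,x^i/i!}\,,
\]
where $A_i = i(i-2)$ and $B_i = 2^i-i-2$. The sequence $A_i/B_i$ decreases: it starts with $1$ and $4/5$, and for $i \ge 4$ we have $A_{i+1}<2A_i$ and $B_{i+1}>2B_i$. The claim now follows by the rule of Biernacki and Krzy\.z \cite{biernacki}. Explicitly, the numerator of $dP/dx$ is
\[
\sum_{3 \le i<l}(l-i)(A_lB_i-A_iB_l)\frac{x^{i+l-1}}{i!\,l!}<0\,.
\]

Consider $G(h) = \log U(s+h)-h-\log V(s/(1-h))$. Using
\[
\frac{s}{1-h}-1 = \frac{s+h-1}{1-h} \ge s+h-1\,,
\]
we find
\[
G'(h) = D(s+h)-\frac{D(s/(1-h))}{1-h} = \frac{P(s+h)-P(s/(1-h))}{s+h-1} \ge 0\,.
\]
Thus $G(h) \ge G(0) = \log(1+U(s))$. This is the lemma with the larger factor $e^h$ in place of $1+h$.
\end{proof}

With the lemmas at hand we turn to the Stirling numbers. The recurrence for the ratios $u_{k,j}$ is monotone, so the worst case for \eqref{monotone} in one row occurs when equality holds in the row before. Lemma \ref{convexity} settles that case.

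\begin{proof}[Proof of Theorem \ref{profile}.]
Set $u_{k,1} = \infty$, and note that $u_{k,k+1} = 0$. The recurrence $\stirling{k+1}{j} = \stirling{k}{j-1}+j\stirling{k}{j}$ becomes
\begin{equation} \label{recurrence}
u_{k+1,j} = \frac{j}{j-1}\cdot\frac{1+u_{k,j}}{1+1/u_{k,j-1}}\,, \qquad 2 \le j \le k+1\,.
\end{equation}
The right hand side increases with both $u_{k,j}$ and $u_{k,j-1}$.

At the end of each row we check \eqref{monotone} directly. As $u_{k,k} = 2/(k-1)$,
\[
k\,\varphi(u_{k,k}) = \frac{k(k+1)}{2}\log\frac{k+1}{k-1} \ge k+1 = (k+1)\,\varphi(u_{k,k+1})\,.
\]
This covers the whole row $k=2$. Assume that \eqref{monotone} holds throughout row $k$. It remains to prove it in row $k+1$ at a given index $2 \le j \le k$.

Let $K = j\varphi(u_{k,j})$. By the hypothesis $K \ge k+1 \ge j+1$, and the function $v(y) = U(K/y)$, $0<y \le K$, satisfies
\[
u_{k,j-1} \ge v(j-1)\,, \qquad u_{k,j} = v(j)\,, \qquad u_{k,j+1} \le v(j+1)\,.
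\]
(For $j=2$ the first of these is trivial.) So if we define
\[
w(y) = \frac{y}{y-1}\cdot\frac{1+v(y)}{1+1/v(y-1)}\,, \qquad 1<y \le K\,,
\]
then \eqref{recurrence} gives $u_{k+1,j} \ge w(j)$ and $u_{k+1,j+1} \le w(j+1)$. It is therefore enough to show that the continuous function $y\varphi(w(y))$ is non-increasing.

For $1<y<K$ let $a = X(K/y)$ and $b = X(K/(y-1))$. Then $0<a<b$ and
\[
\theta := \frac{1-e^{-a}}{a} = \frac{y}{K}\,, \qquad \frac{1-e^{-b}}{b} = \frac{y-1}{K}\,.
\]
Consequently
\[
w(y) = \frac{y}{y-1}\,e^a(1-e^{-b}) = (e^a-1)\,\frac{b}{a} = e^c-1\,,
\]
with $c$ as in Lemma \ref{convexity}. By \eqref{derivatives},
\[
\frac{d\log(e^a-1)}{d\log y} = -\kappa(a)\,, \quad
\frac{d\log a}{d\log y} = -\theta\kappa(a)\,, \quad
\frac{d\log b}{d\log y} = -\theta\kappa(b)\,,
\]
and also $d\log\varphi(w)/d\log w = 1/\kappa(c)$. Hence
\[
\frac{d\log\big(y\varphi(w(y))\big)}{d\log y} = 1-\frac{(1-\theta)\kappa(a)+\theta\kappa(b)}{\kappa(c)} \le 0
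\]
by Lemma \ref{convexity}. This proves \eqref{monotone}. Applying it at $j, j+1, \ldots, k$ gives the lower bound in \eqref{sandwich}.

For the upper bound we show, again by induction on $k$, that
\[
u_{k,j} \le U\Big(\frac{k}{j-1}\Big)\,, \qquad 2 \le j \le k+1\,.
\]
At the last index of any row both sides vanish, which covers the whole row $k=1$. Assume the claim for row $k$, take $2 \le j \le k+1$, and put $h = 1/(j-1)$ and $s = kh \ge 1$. Then $s/(1-h) = k/(j-2)$, read as $\infty$ when $j=2$. By \eqref{recurrence} and Lemma \ref{step},
\[
u_{k+1,j} \le (1+h)\,\big(1+U(s)\big)\,V\Big(\frac{s}{1-h}\Big) \le U(s+h) = U\Big(\frac{k+1}{j-1}\Big)\,. \qedhere
\]
\end{proof}

The two halves of Theorem \ref{profile} now give the two halves of the main result.

\begin{proof}[Proof of Theorem \ref{main}.]
Let $2 \le j \le k-1$. By \eqref{derivatives} we have $d\log U/d\log s \ge \gamma-1$ for all $s>1$. Integrating from $\varphi(u_{k,j+1})$ up to $\varphi(u_{k,j})$ and using \eqref{monotone}, we obtain
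\[
Q_{k,j} = \frac{j+1}{j}\cdot\frac{u_{k,j}}{u_{k,j+1}}
\ge \frac{j+1}{j}\Big(\frac{\varphi(u_{k,j})}{\varphi(u_{k,j+1})}\Big)^{\!\gamma-1}
\ge \Big(\frac{j+1}{j}\Big)^{\!\gamma}.
\]

Now let $C>\gamma$ and $t_* = (1-e^{-x_*})/x_* = 0.4648\ldots$. Choose $0<t_1<t_*<t_2<1$ so that $1+\kappa(X(1/t))<C$ for $t_1 \le t \le t_2$, and let $j_i = \lfloor t_ik\rfloor$. By \eqref{sandwich}, $u_{k,j_i} \to U(1/t_i)$ as $k \to \infty$. Telescoping and using \eqref{derivatives} once more,
\[
\lim_{k\to\infty}\prod_{j=j_1}^{j_2-1}Q_{k,j}
= \frac{t_2}{t_1}\cdot\frac{U(1/t_1)}{U(1/t_2)}
<\Big(\frac{t_2}{t_1}\Big)^{\!C}
= \lim_{k\to\infty}\prod_{j=j_1}^{j_2-1}\Big(1+\frac{C}{j}\Big)\,.
\]
So for every large enough $k$, some $j$ in this range has
\[
Q_{k,j}<1+C/j \le (1+1/j)^C\,.
\]
The last assertion follows, because $(j!)^a\stirling{k}{j}$ is logarithmically concave exactly when $Q_{k,j} \ge (1+1/j)^a$ for all $2 \le j \le k-1$.
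\end{proof}

\section{Proof of the results on moments}

From here on $\beta = n/k$. The definition of $\chi$ in \eqref{parameters} says that $pe^{\chi}(\beta\chi-1) = 1-p$. We shall use this in the two equivalent forms
\begin{equation} \label{saddle}
p\,(e^{\chi}-1)\,\frac{\beta-\tau}{\tau} = 1\,, \qquad \frac{npe^{\chi}}{1-p+pe^{\chi}} = \frac{k}{\chi}\,.
\end{equation}
To find the largest term, we trap each ratio of consecutive terms between two consecutive values of one decreasing function.

\begin{proof}[Proof of Theorem \ref{mode}.]
Let $N = \min\{k,n\}$, and let $z_j$ be the $j$th term of \eqref{expansion}. The function
\[
f(y) = p\,U\Big(\frac{k}{y}\Big)\frac{n-y}{y}\,, \qquad 0<y \le N\,,
\]
is strictly decreasing. We have $0<\tau<1$ and $X(1/\tau) = \chi$, so \eqref{saddle} shows that $\tau k<N$ and $f(\tau k) = 1$. Since $z_j/z_{j-1} = p\,u_{k,j}(n-j+1)/j$, the bounds \eqref{sandwich} give
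\begin{equation} \label{trap}
f(j)<\frac{z_j}{z_{j-1}}<f(j-1)\,, \qquad 2 \le j \le N\,.
\end{equation}
Let $z_j$ be a largest term. Either $j=1$ or $f(j-1)>1$, and in both cases $j-1<\tau k$. Either $j=N$ or $f(j+1)<1$, and in both cases $j+1>\tau k$.

For $z_j = \stirling{k}{j}\lambda^j$ the ratio is $\lambda u_{k,j}/j$, so \eqref{trap} holds with $N=k$ and $f(y) = \lambda U(k/y)/y$. If $x = W_0(k/\lambda)$ and $y_0 = \lambda(e^x-1)$, then $k/y_0 = x/(1-e^{-x})>1$ and $f(y_0)=1$. The same argument applies with $y_0$ in place of $\tau k$.
\end{proof}

For the last theorem we let $p$ vary. The quotient in \eqref{constants} tends to one as $p \to 1$, and we show that its logarithmic derivative is largest when $n=k=1$.

\begin{proof}[Proof of Theorem \ref{moments}.]
Denote the quotient by $\rho_{n,k}(p)$. The function
\[
L(x) = \Big(\frac{k}{ex}\Big)^{\!k}(1-p+pe^x)^n\,, \qquad x>0\,,
\]
is logarithmically convex, and by \eqref{saddle} it is stationary at $\chi$. So its minimum is $L(\chi) = k^k\Psi^k$. Taking expectations in $R^k \le (k/(e\chi))^ke^{\chi R}$ gives $\rho_{n,k} \le 1$. When $n=1$ we have $\mathbb{E}(R^k) = p$ and $L(\chi) \le L(k) = p+(1-p)e^{-k}$. Hence $\rho_{1,k} \to 1$ as $k \to \infty$, and the upper bound is optimal.

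The claimed lower bound equals $\rho_{1,1}(p)$, so it is optimal once proved. Put
\[
r = \frac{\mathbb{E}(R^{k+1})}{\mathbb{E}(R^k)} \ge 1\,, \qquad m = \frac{k}{\chi}\,, \qquad \delta = r-m\,,
\]
and write $m_1$ and $\delta_1 = 1-m_1$ for the values at $n=k=1$. Differentiating the binomial probabilities, and using $L'(\chi)=0$ and \eqref{saddle}, we get
\[
\frac{d}{dp}\log\mathbb{E}(R^k) = \frac{r-np}{p(1-p)}\,, \quad
\frac{d}{dp}\log L(\chi) = \frac{n(e^{\chi}-1)}{1-p+pe^{\chi}} = \frac{m-np}{p(1-p)}\,.
\]
Thus $\log(\rho_{n,k}/\rho_{1,1})$ has derivative $(\delta-\delta_1)/(p(1-p))$. It tends to zero as $p \to 1$, because then $\chi \to 1/\beta$ and $\Psi \to \beta$. It is therefore enough to prove $\delta \le \delta_1$ for every $p$.

Let $H(y,l) = ye^{-l/y}$ for $y>0$ and $l \ge 0$. By \eqref{saddle},
\begin{equation} \label{continuous}
p(n-m) = (1-p)H(m,k)\,, \qquad p\delta_1 = (1-p)H(m_1,1)\,.
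\end{equation}
A discrete counterpart comes from Stein's identity for the binomial distribution. Multiplying $p(n-i+1)\mathbb{P}(R=i-1) = (1-p)\,i\,\mathbb{P}(R=i)$ by $(i-1)^k$ and summing over $1 \le i \le n$ gives
\[
p\,\mathbb{E}\big((n-R)R^k\big) = (1-p)\,\mathbb{E}\big(R(R-1)^k\big)\,.
\]
The function $g(y) = (y-1)^k/y^{k-1}$ is convex on $y \ge 1$. Dividing by $\mathbb{E}(R^k)$ and applying Jensen's inequality with the weights $i^k\,\mathbb{P}(R=i)/\mathbb{E}(R^k)$, whose mean is $r$, we obtain $p(n-r) \ge (1-p)g(r)$. Together with \eqref{continuous} this yields
\begin{equation} \label{gap}
p\delta \le (1-p)\big(H(m,k)-g(r)\big)\,.
\end{equation}

Suppose that $\delta>\delta_1$, that is, $m<m_1+r-1$. The function $H$ is strictly increasing in $y$. By the convexity of the exponential it also satisfies
\[
H(y_1+y_2,\,l_1+l_2) \le H(y_1,l_1)+H(y_2,l_2)\,.
\]
If $r>1$, then $e^{-1/(r-1)} \le (r-1)/r$, and so
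\[
H(m,k)<H(m_1,1)+H(r-1,k-1) \le H(m_1,1)+g(r)\,.
\]
If $r=1$, the same conclusion follows from $H(m,k)<H(m_1,k) \le H(m_1,1)$. Now \eqref{gap} and \eqref{continuous} give $\delta<\delta_1$, a contradiction. This proves \eqref{constants}.

For the limit, let $q = m/n = 1/(\beta\chi)$, which by \eqref{saddle} is the success probability after exponential tilting by $\chi$. If $mY$ has the distribution $\text{B}(n,q)$, then
\[
\rho_{n,k}(p) = \mathbb{E}\big((Ye^{1-Y})^k\big)\,.
\]
With $\beta$ and $p$ fixed, $\sqrt{k}\,(Y-1)$ converges in distribution to a centred normal variable $Z$ of variance $(1-q)/(\beta q) = \chi-1/\beta>0$. Since $\log Y+1-Y = -(Y-1)^2/2+O(\lvert Y-1\rvert^3)$ near $Y=1$, the variable $(Ye^{1-Y})^k$ converges in distribution to $e^{-Z^2/2}$. It takes values in $[0,1]$, so
\[
\rho_{n,k}(p) \to \mathbb{E}\big(e^{-Z^2/2}\big) = (1+\chi-1/\beta)^{-1/2}\,. \qedhere
\]
\end{proof}

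\begin{thebibliography}{10}

\bibitem{ahle}
{\sc T.~D. Ahle}, {\em Sharp and simple bounds for the raw moments of the binomial and {P}oisson distributions}, Statistics \& Probability Letters, 182 (2022), p.~109306.

\bibitem{biernacki}
{\sc M.~Biernacki and J.~Krzy\.z}, {\em On the monotonity of certain functionals in the theory of analytic functions}, Annales Universitatis Mariae Curie-Sk{\l}odowska, Sectio A, 9 (1955), pp.~135--147.

\bibitem{canfield}
{\sc E.~R. Canfield and C.~Pomerance}, {\em On the problem of uniqueness for the maximum {S}tirling number(s) of the second kind}, Integers, 2 (2002), \#A1. Corrigendum: 5 (2005), \#A9.

\bibitem{dobson}
{\sc A.~J. Dobson}, {\em A note on {S}tirling numbers of the second kind}, Journal of Combinatorial Theory, 5 (1968), pp.~212--214.

\bibitem{knoblauch}
{\sc A.~Knoblauch}, {\em Closed-form expressions for the moments of the binomial probability distribution}, SIAM Journal on Applied Mathematics, 69 (2008), pp.~197--204.

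\bibitem{leppala}
{\sc K.~Lepp\"al\"a}, {\em On raw moments of the binomial distribution}, arXiv preprint arXiv:2504.05766, (2025).

\bibitem{lieb}
{\sc E.~H. Lieb}, {\em Concavity properties and a generating function for {S}tirling numbers}, Journal of Combinatorial Theory, 5 (1968), pp.~203--206.

\bibitem{pittel}
{\sc B.~Pittel, J.~Spencer, and N.~Wormald}, {\em Sudden emergence of a giant $k$-core in a random graph}, Journal of Combinatorial Theory, Series B, 67 (1996), pp.~111--151.

\bibitem{sibuya}
{\sc M.~Sibuya}, {\em Log-concavity of {S}tirling numbers and unimodality of {S}tirling distributions}, Annals of the Institute of Statistical Mathematics, 40 (1988), pp.~693--714.

\bibitem{temme}
{\sc N.~M. Temme}, {\em Asymptotic estimates of {S}tirling numbers}, Studies in Applied Mathematics, 89 (1993), pp.~233--243.

\bibitem{wegner}
{\sc H.~Wegner}, {\em An elementary approach to the location of the maximum {S}tirling number(s) of the second kind}, Elemente der Mathematik, 63 (2008), pp.~35--41.

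\bibitem{yu}
{\sc Y.~Yu}, {\em Bounds on the location of the maximum {S}tirling numbers of the second kind}, Discrete Mathematics, 309 (2009), pp.~4624--4627.

\end{thebibliography}

\end{document}
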